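\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\inner}[2]{\langle #1, #2 \rangle}
\DeclareMathOperator{\re}{Re}

\title{\textbf{Rotations are not the worst case for one-call methods on monotone problems}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\noindent
The step-size limit of forward-reflected-backward splitting is attained by a
planar rotation \cite{S}, and the best known complexity lower bounds for
monotone Lipschitz operators also come from linear instances. We show that
linear instances do not determine the complexity. Consider a class of strongly
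monotone operators defined by finitely many monotonicity, Lipschitz and
cocoercivity inequalities. Deterministic algorithms can match the optimal rate
of its linear members if and only if the scaled rotations in the class form a
disk. In particular, nonlinear $\mu$-strongly monotone $L$-Lipschitz problems
are strictly harder than linear ones for every $0<\mu<L$. The gap survives at
$\mu=0$. With $\varphi$ the golden ratio, the sharp step-size constant of
one-call reflection schemes with arbitrary memory lies strictly between
$2\varphi^{-5/2}$ and the value $4/(3\sqrt3)$ given by rotations. The optimal
residual constant lies strictly between $3\sqrt3/2$ and $\varphi^{5/2}$. This
improves both known bounds and answers a question of Bi.
\end{abstract}

\section{Result}
Let $\mathcal H$ be an infinite-dimensional real Hilbert space, let $A$ be
maximally monotone, and let $B\colon\mathcal H\to\mathcal H$ be monotone and
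$L$-Lipschitz. The \emph{forward-reflected-backward} (FRB) method solves
$0\in Ax+Bx$ with any step below $\frac1{2L}$ \cite{MT}. Shehu \cite{S} showed
that $A=B=LJ$, with $J$ the rotation by $\pi/2$, excludes all other steps. He
also computed the thresholds of a family of planar instances and left the
nonlinear counterpart of this diagram open. The underlying question is whether
the scaled rotations $aI+\gamma J$ already contain the worst case. We study it
when the method is allowed to vary. Our hard instances have $A=0$, so the lower
bounds apply to every deterministic splitting method.

An \emph{$N$-call algorithm} receives $x_0$, evaluates $B$ at $x_1,\dots,x_N$
and returns $x_{N+1}$. Each point is an arbitrary deterministic function of
$x_0$ and the earlier answers. Given finitely many real triples
$(a_i,b_i,c_i)$ with $c_i\ge0$, put
\[
\Psi_i(d,p)=a_i\|d\|^2+b_i\inner pd-c_i\|p\|^2,\qquad
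\psi_i(z)=a_i+b_i\re z-c_i|z|^2 .
\]
Let $\mathcal B$ be the class of operators with $\Psi_i(x-y,Bx-By)\ge0$ for all
$i,x,y$. Then $aI+\gamma J\in\mathcal B$ exactly when $a+\ii\gamma$ lies in the
convex set
\[
K=\{z\in\mathbb C:\ \psi_i(z)\ge0\text{ for all }i\},
\]
the spectral shape of the class in the sense of \cite{Az}. We assume that $K$
is compact and fix a real $z_0$ with all $\psi_i(z_0)>0$. Let
$\chi(v)=-C_K/v+O(1)$, with $C_K>0$, be the conformal map of the unit disk onto
the complement of $K$ in the Riemann sphere. It has real coefficients and
extends to a homeomorphism of the unit circle $\T$ onto $\partial K$.

If $K\subset\{\re z>0\}$, each $B\in\mathcal B$ has a unique zero $x_\star$, and
we define $\rho_K\in(0,1)$ by $\chi(\rho_K)=0$. The linear members of
$\mathcal B$ have numerical range in $K$. By Beckermann's theorem \cite{Be},
$k$ steps of GMRES therefore multiply the residual norm of any affine
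$B\in\mathcal B$ by at most $3\rho_K^k$. For $\mu$-strongly monotone
$L$-Lipschitz operators, $K=\{\re z\ge\mu,\ |z|\le L\}$ is not a disk, and
\cite{BGT}
\begin{equation}\label{eq:bgt}
\rho_K=2\sin\frac{\vartheta}{4-2\vartheta/\pi},\qquad \cos\vartheta=\frac\mu L .
\end{equation}

\begin{theorem}[linear instances are extremal only for disks]\label{thm:main}
Let $K\subset\{\re z>0\}$. If $K$ is a disk, a forward step contracts with
factor $\rho_K$ for every $B\in\mathcal B$. If $K$ is not a disk, there is
$\rho>\rho_K$ with the following property. For every $N$, every $R>0$ and every
$N$-call algorithm, some $B\in\mathcal B$ satisfies
\[
\|x_0-x_\star\|=R,\qquad \|x_{N+1}-x_\star\|\ge\rho^{N+2}R .
\]
\end{theorem}

The classical hard instance is a linear chain that reveals one coordinate per
query \cite{N}. We use a harder chain that would reveal two, and cancel the
second coordinate at the query points by nonlinear terms.

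On $\ell^2=\ell^2(\mathbb Z;\R)$, with basis $(e_j)$, put $(Sy)_j=y_{j+1}$ and
$V_k=\{y:\ y_j=0\text{ for }j>k\}$. The disk algebra consists of the functions
analytic in the disk and continuous on its closure. A \emph{symbol} is a
function $\sigma$ with real Laurent coefficients such that $v^2\sigma(v)$ is in
the disk algebra. Write $s$ for its coefficient of $v^{-2}$. For $y\in V_k$ we
have $\sigma(S)y\in sy_ke_{k+2}+V_{k+1}$.

Let $r\in(0,1]$ and $\eta>0$. For $\nu\in\{-1,0,1\}$ let $P_\nu,Q_\nu$ be real
polynomials with $P_\nu(0)=Q_\nu(0)=1$, and set
$\hat P_\nu=(r-S)P_\nu(S)$ and $\hat Q_\nu=(r-S)Q_\nu(S)$. We call these data,
or briefly $(\sigma,r)$, \emph{admissible} if
\begin{equation}\label{eq:sep}
r^2\eta\,|Q_\nu'(0)-Q_{\nu'}'(0)|>2|s|\qquad(\nu\ne\nu')
\end{equation}
and all $\Psi_i(d,p)\ge0$ whenever
\begin{equation}\label{eq:p}
p=\sigma(S)d+\sum_\nu\hat P_\nu u_\nu,\qquad d,u_\nu\in\ell^2,\qquad
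\|u_\nu\|\le\eta\|\hat Q_\nu d\| .
\end{equation}
Let $m_d$ be the measure $|\sum_jd_jv^{-j}|^2\frac{d\theta}{2\pi}$ on $\T$, where
$v=e^{\ii\theta}$. It is the spectral measure of $S$ at $d$.

\begin{lemma}[room inside the class]\label{lem:room}
Suppose that $K$ is not a disk, and let $r\in(0,1]$. There are $\kappa,\eta>0$
and polynomials $P_\nu,Q_\nu$ as above such that the symbol
\[
\sigma=\chi+\kappa\eta\,(r-v)(r-v^{-1})(z_0-\chi)
\]
satisfies \eqref{eq:sep}, and \eqref{eq:p} implies, for every $i$,
\begin{equation}\label{eq:room}
\Psi_i(d,p)\ge\int_\T\Bigl(\tfrac12\psi_i(\chi)+\eta|r-v|^2\Bigr)dm_d .
\end{equation}
\end{lemma}

\begin{proof}
Let $F_i=\{v\in\T:\psi_i(\chi(v))=0\}$. We claim that there is
$\theta_0\in(0,\pi)$ such that each $F_i$ lies in one of the two closed arcs
$|\theta|\le\theta_0$ and $|\theta|\ge\theta_0$. In the coordinates
$(\re z,|z|^2)$ the $\psi_i$ are affine, so the upper half of $\partial K$
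becomes a convex polygonal path. It is not a single segment, since $K$ is not a
disk. Hence it has a vertex other than its endpoints. Each set $\{\psi_i=0\}$
meets the path in a segment, possibly degenerate or empty, which cannot have
this vertex in its relative interior. The preimage of the vertex under $\chi$
gives $\theta_0$.

Let $\Lambda=\max_i\max_{z\in K}|b_i-2c_iz|$, and choose $\kappa$ with
$\kappa\psi_i(z_0)\ge50\Lambda+2$ for all $i$. For $t>0$ put
\[
E(v)=\exp\Bigl(t\sum_{n\ge1}\frac{\sin n\theta_0}{n}v^n\Bigr),\qquad
q(v)=1-2v\cos\theta_0+v^2 .
\]
The series equals
$\frac1{2\ii}\log\frac{1-ve^{-\ii\theta_0}}{1-ve^{\ii\theta_0}}$. Its real part
is bounded in the disk and constant on each of the two open arcs. Since $q$
vanishes at their endpoints, $P_\nu=qE^{-\nu}$ and $Q_\nu=qE^{\nu}$ are in the
disk algebra. Let $\alpha_i$ be the value of $|E|$ on the arc assigned to
$F_i$, and set
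\[
M_i=\tfrac12\sum_\nu\bigl(\alpha_i^{2\nu}|P_\nu|^2+\alpha_i^{-2\nu}|Q_\nu|^2\bigr).
\]
On $F_i$ we have $M_i=3|q|^2\le48$, \emph{whatever the value of $t$}. On the
other hand $Q_\nu'(0)=q'(0)+\nu t\sin\theta_0$ and $|s|=\kappa\eta rC_K$. Fix
$t$ with $rt\sin\theta_0>2\kappa C_K$. Then \eqref{eq:sep} holds for all
$\eta>0$. Replacing $P_\nu,Q_\nu$ by Fej\'er means of high order, we obtain
polynomials that still satisfy \eqref{eq:sep} and have $M_i<50$ on $F_i$.

It remains to choose $\eta$. On $\T$ we have $\sigma=(1-\tau)\chi+\tau z_0$
with $\tau=\kappa\eta|r-v|^2$, and $\tau\le\frac14$ for small $\eta$. Thus
$\sigma(\T)\subset K$, and by concavity
$\psi_i(\sigma)\ge\frac34\psi_i(\chi)+\tau\psi_i(z_0)$. With
$e=\sum_\nu\hat P_\nu u_\nu$,
\[
\Psi_i(d,p)=\int\psi_i(\sigma)\,dm_d+\inner{e}{(b_i-2c_i\sigma(S))d}-c_i\|e\|^2 .
\]
The absolute value of the middle term is at most
\[
\eta\Lambda\sum_\nu\|\hat Q_\nu d\|\,\|\hat P_\nu^*d\|
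\le\eta\Lambda\int|r-v|^2M_i\,dm_d .
\]
Also $c_i\|e\|^2\le C\eta^2\int|r-v|^2dm_d$ with $C$ independent of $\eta$.
Hence, if $C\eta\le1$,
\[
\Psi_i(d,p)\ge\int\Bigl(\tfrac34\psi_i(\chi)
+\eta|r-v|^2\bigl(1+\Lambda(50-M_i)\bigr)\Bigr)dm_d .
\]
Where $M_i<50$, this integrand dominates the one in \eqref{eq:room}. The compact
set $\{M_i\ge50\}$ misses $F_i$, so $\psi_i(\chi)$ has a positive lower bound on
it. The domination therefore holds there too once $\eta$ is small.
\end{proof}

\begin{lemma}[cancelling the second coordinate]\label{lem:hide}
Let $(\sigma,r)$ be admissible.

\textup{(i)} Let $y^k\in V_k$, $k=1,2,\dots$, be a finite or infinite sequence
presented one term at a time. On seeing $y^k$ one can choose $\nu_k$ and an
$\eta$-Lipschitz $f_k\colon\R\to\R$ with $f_k(0)=0$ so that
\begin{equation}\label{eq:T}
T(y)=\sigma(S)y+\sum_{k\ge1}f_k\bigl((\hat Q_{\nu_k}y)_{k-1}\bigr)\,\hat P_{\nu_k}e_{k+2}
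\end{equation}
belongs to $\mathcal B$, the terms of index larger than $k$ vanish at $y^k$, and
$T(y^k)\in V_{k+1}$.

\textup{(ii)} Let $W$ be a bounded linear operator and $\xi\in\ell^2$. Suppose
that $(\sigma(S)+W)\xi\in V_2$, and that $WV_k\subset V_{k+1}$ and
$(\hat Q_\nu\xi)_{k-1}=0$ for $1\le k\le N$ and all $\nu$. For every $N$-call
algorithm there are a map \eqref{eq:T} with $N$ terms and a linear isometry
$U\colon\ell^2\to\mathcal H$ such that
\[
B(x)=U\bigl((T+W)(U^*x)-(\sigma(S)+W)\xi\bigr)+z_0(x-UU^*x)
\]
vanishes at $U\xi$, and the output on $B$ satisfies $U^*x_{N+1}\in V_{N+1}$.
\end{lemma}

\begin{proof}
(i) For any such choices, $d=y-y'$ and $p=T(y)-T(y')$ are related by
\eqref{eq:p}. Hence $T\in\mathcal B$.

Put $y^0=0$. At an earlier point $y^l$, the number $(\hat Q_\nu y^l)_{k-1}$ is
$0$ if $l<k-1$ and $ry^{k-1}_{k-1}$ if $l=k-1$. Neither value depends on $\nu$,
and we require $f_k$ to vanish at both. If $y_k^k=0$, take $f_k=0$. Otherwise
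consider the three numbers
\[
\zeta_\nu=(\hat Q_\nu y^k)_{k-1}=ry^k_{k-1}+(rQ_\nu'(0)-1)\,y^k_k .
\]
By \eqref{eq:sep} their mutual distances exceed $2\varrho$, where
$\varrho=|sy^k_k|/(r\eta)$. So one of them, $\zeta_{\nu_k}$, is at distance more
than $\varrho$ from both prescribed zeros. Choose an $\eta$-Lipschitz tent
function $f_k$ with those zeros and with $f_k(\zeta_{\nu_k})=-sy^k_k/r$. Since
$\hat P_\nu e_{k+2}\in re_{k+2}+V_{k+1}$, the $k$th term cancels the
$e_{k+2}$-component of $\sigma(S)y^k$. The earlier terms lie in $V_{k+1}$, and
the later ones vanish at $y^k$ by construction.

(ii) Fix orthonormal vectors $Ue_j$, $j\le1$, whose span has infinite
codimension. When $x_k$ is announced, let $y^k\in V_k$ have coordinates
$\inner{x_k}{Ue_j}$ for $j\le k$, and choose $\nu_k,f_k$ by (i). Choose the unit
vector $Ue_{k+1}$ orthogonal to its predecessors and to $x_1,\dots,x_k$. Answer
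with
\[
U\bigl((T+W)y^k-(\sigma(S)+W)\xi\bigr)+z_0(x_k-Uy^k),
\]
which involves only choices already made. After the output, choose the
remaining $Ue_j$ orthonormal and orthogonal to all previous vectors, including
$x_{N+1}$. Then $U^*x_k=y^k$, so every answer equals $B(x_k)$. The nonlinear
terms vanish at $\xi$, whence $B(U\xi)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $K$ is a disk with centre $z_1$, then $\chi=z_1-C_K/v$ and $\rho_K=C_K/z_1$.
One of the defining inequalities describes this disk, and it says that
$I-B/z_1$ is $\rho_K$-Lipschitz.

Otherwise apply Lemma~\ref{lem:room} with $r=\rho_K$. Then $\sigma(\rho_K)=0$
and $\Psi_i(d,p)\ge\eta(1-\rho_K)^2\|d\|^2$. Replace $(\sigma,\rho_K)$ by
$(\sigma-\sigma(\rho),\rho)$ with $\rho\in(\rho_K,1)$. By shrinking the $u_\nu$,
every vector \eqref{eq:p} for the new pair is within $O(\rho-\rho_K)\|d\|$ of
one for the old pair. Hence the new pair is admissible for $\rho$ close to
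$\rho_K$. Denote it again by $(\sigma,\rho)$, so that $\sigma(\rho)=0$.

Translate so that $x_0=0$. Let $\xi_j=C\rho^j$ for $j\ge0$ and $\xi_j=0$ for
$j<0$, with $\|\xi\|=R$. Then $(\sigma(S)\xi)_j=0$ for $j\ge2$ and
$(\hat Q_\nu\xi)_j=0$ for $j\ge0$. Apply Lemma~\ref{lem:hide}(ii) with $W=0$. Up
to an additive constant, $B$ is an orthogonal sum of $T$ and $z_0I$, so
$B\in\mathcal B$. Its zero is $x_\star=U\xi$, and
$\|x_{N+1}-x_\star\|^2\ge\sum_{j\ge N+2}\xi_j^2=\rho^{2N+4}R^2$.
\end{proof}

\begin{remark}[related separations]\label{rem:related}
(i) The same proof with $\sigma=\chi$, $\rho=\rho_K$ and $f_k=0$ is the classical
linear lower bound. Thus $\rho_K$ is exactly the optimal factor for affine
operators. (ii) For contractions, the exact complexity is attained by an affine
map \cite{PR}. For smooth strongly convex minimization, Drori and Taylor
\cite{DT} proved that quadratics are not extremal. Their proof rests on an
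interpolation theorem whose analogue for monotone Lipschitz operators is false
\cite{RTBG}. The map \eqref{eq:T} is defined globally and needs no extension
theorem. (iii) The source of the gap is that different defining inequalities may
use different scalings $\alpha_i$. This is related to the difference between
constant and frequency-dependent multipliers in robust control \cite{MR}.
\end{remark}

\section{The step-size constant}
We now take $\mu=0$ and consider the one-call reflection schemes
\begin{equation}\label{eq:scheme}
x_{k+1}=x_k-\lambda\sum_{i=0}^m\beta_iB(x_{k-i}),\qquad\sum_{i=0}^m\beta_i=1 .
\end{equation}
At $A=0$, FRB is the case $\beta=(2,-1)$. So is the method of Cevher and V\~u
\cite{CV}, written in its reflected points. Let $\lambda_\star$ be the supremum
of $\lambda L$ over all schemes \eqref{eq:scheme} that converge weakly to a zero,
from all initial data, for every monotone $L$-Lipschitz $B$ that has one. Define
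$\lambda_{\rm rot}$ in the same way, testing only $B=aI+\gamma J$ with $a\ge0$
and $a^2+\gamma^2\le L^2$. For $m=1$, Bi \cite{Bi} found that rotations allow
$\lambda L$ up to $2\varphi^{-5/2}$, where $\varphi=(1+\sqrt5)/2$.

\begin{theorem}[rotations overestimate the sharp step size]\label{thm:step}
We have
\[
0.6005\ldots=2\varphi^{-5/2}<\lambda_\star<\lambda_{\rm rot}=\frac4{3\sqrt3}=0.7698\ldots
\]
More precisely, there is an absolute constant $c>3\sqrt3/4$ such that every
scheme \eqref{eq:scheme} with $\lambda L>1/c$ diverges geometrically for some
monotone $L$-Lipschitz operator on $\ell^2$ that has a zero.
\end{theorem}

From now on $L=1$, $K=\{\re z\ge0,\ |z|\le1\}$ and $z_0=\frac12$. The map $\chi$
is given by
\[
\frac{\chi(v)-\ii}{\chi(v)+\ii}=\Bigl(\frac{1-ve^{-\ii\pi/3}}{1-ve^{\ii\pi/3}}\Bigr)^{3/2}.
\]
It is analytic at $1$, with $\chi(1)=0$ and $\chi'(1)=3\sqrt3/4$. It sends
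$|\theta|\le\pi/3$ to the diameter and the rest of $\T$ to the semicircle.

\begin{lemma}[a faster chain]\label{lem:fast}
There are a Laurent polynomial symbol $\sigma$, with $\sigma(1)=0$ and
$c:=\sigma'(1)>3\sqrt3/4$, and a constant $C$ such that $(\sigma_r,r)$ is
admissible for all $r\le1$ close to $1$, where $\sigma_r=\sigma+C(1-r)^2$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:room} with $r=1$ gives $\sigma(1)=0$ and $\sigma'(1)=\chi'(1)$.
Under \eqref{eq:p} it gives
\begin{equation}\label{eq:margin}
\inner pd\ge\delta\|(1-S)d\|^2,\qquad\|p\|\le(1-\delta)\|d\|
\end{equation}
for some $\delta>0$, because $1-|\chi|^2$ and $|1-v|^2$ have no common zero on
$\T$. Add a small positive multiple of the skew symbol $v-v^{-1}$. This raises
$\sigma'(1)$ to some $c>3\sqrt3/4$ and changes neither $s$ nor $\inner pd$. Next
write
\[
\sigma=\tfrac c2(v-v^{-1})+(1-v)(1-v^{-1})\,H(v)/v
\]
with $H$ in the disk algebra, and replace $H$ by a Fej\'er mean of high order.
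This preserves $s$, $\sigma(1)$ and $c$. It changes $\inner pd$ by
$o(1)\|(1-S)d\|^2$ and $p$ by $o(1)\|d\|$. So \eqref{eq:margin} persists with a
smaller $\delta$.

Now let $u_\nu$ satisfy \eqref{eq:p} for some $r<1$. Shrinking $u_\nu$ by
$O(1-r)\|d\|$ makes it satisfy the bound for $r=1$. The two resulting vectors
$p$ differ by $O(1-r)\|d\|$. The two values of $\inner pd$ differ by
\[
O\bigl((1-r)\|d\|\,\|(1-S)d\|+(1-r)^2\|d\|^2\bigr).
\]
By \eqref{eq:margin} and Young's inequality, $\inner pd\ge-C(1-r)^2\|d\|^2$.
Adding $C(1-r)^2$ to $\sigma$ restores monotonicity. The bound $\|p\|\le\|d\|$
and \eqref{eq:sep} hold for $r$ near $1$.
\end{proof}

Attach to \eqref{eq:scheme} the function
\[
G(z)=\frac{\lambda z}{1-z}\sum_i\beta_iz^i=\frac{\lambda z}{1-z}+h(z).
\]
Here $h(z)=\sum_{i=1}^mh_iz^i$, and every real polynomial with $h(0)=0$ arises
in this way. If $B$ is multiplication by $b\in\mathbb C\setminus\{0\}$, then
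$x_k=z^{-k}$ solves \eqref{eq:scheme} exactly when $1+bG(z)=0$. Since $\re G$ is
bounded below on the disk, there is no such root in the closed disk for small
$b>0$. The next lemma uses the multiplier and continuation technique of
\cite{MR}.

\begin{lemma}[a scheme beyond the golden step]\label{lem:energy}
There are a scheme \eqref{eq:scheme} with $2\varphi^{-5/2}<\lambda<1$ and
constants $\delta_0,\kappa_0,C_0>0$ such that the following holds for every
monotone $1$-Lipschitz $B$.

\textup{(i)} Let $(g_k)$ be square-summable, with $g_k=0$ for $k<-m$. Suppose
that, for $k\ge0$,
\[
x_{k+1}=x_k-\lambda\sum_i\beta_ig_{k-i},\qquad
\|g_{k+1}-g_k-Bx_{k+1}+Bx_k\|\le\delta_0\|x_{k+1}-x_k\| .
\]
Let $(\omega_k)$ be bounded, with $\omega_0=1$ and
$1\le\omega_{k+1}/\omega_k\le1+\delta_0$. For any $\hat x\in\mathcal H$ put
$w_k=x_k+\sum_ih_ig_{k-i}$, $D_k=\|w_k-\hat x\|^2$ and
$\Gamma_k=\sum_{i=0}^{2m}\|g_{k-i}\|^2$. Then
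\begin{equation}\label{eq:energy}
\sum_{k\ge0}\omega_k\bigl(2\lambda\inner{g_k}{x_k-\hat x}+D_{k+1}-D_k+\kappa_0\Gamma_k\bigr)
\le C_0\Gamma_0 .
\end{equation}

\textup{(ii)} For $0<\mu\le\delta_0$ and $u\in\mathcal H$, the scheme applied to
$x\mapsto Bx+\mu(x-u)$ converges geometrically to its zero from all initial
data.
\end{lemma}

\begin{proof}
\emph{Choice of the scheme.} We seek $\lambda$, $h$, a lag $j\ge1$ and
$M=M_0+M_1|1-z^j|^2$, with constants $M_0,M_1>0$, such that
\begin{equation}\label{eq:Phi}
\Phi:=|1-z|^2-|\lambda z+(1-z)h|^2+M\,(2\re h-\lambda)>0\qquad(z=e^{\ii\theta}).
\end{equation}
Let $q=(\sqrt5-2)^{1/2}$. Bi's parameters are $h=qz$ and
$\lambda=(\sqrt5-1)q=2\varphi^{-5/2}$. With $M=2q$ they give
$\Phi=2(1-\cos\theta)\bigl(1-(2+\sqrt5)q^2\bigr)=0$. For
$h=qz+\varepsilon\tilde h$ and $M=2q-\varepsilon\cos j\theta$, expansion gives
\[
\Phi=\varepsilon\bigl(2\re(\bar p\,\tilde h)-(2q\cos\theta-\lambda)\cos j\theta\bigr)+O(\varepsilon^2),
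\]
where $p(z)=q\bigl(z^2-(1+\sqrt5)z+2+\sqrt5\bigr)$. The zeros
$\varphi\pm\ii\sqrt\varphi$ of $p$ lie outside the closed disk.

On $\T$, the function $(2q\cos\theta-\lambda)/|p|^2$ equals
$(q(z+z^{-1})-\lambda)/(p(z)p(z^{-1}))$. The numerator vanishes only on $\T$, so
the poles outside the disk are exactly the two nonreal zeros of $p$. A power
series with nonnegative coefficients and finite radius of convergence has a
singularity on the positive axis (Pringsheim's theorem). Hence some Fourier
coefficient of index $j\ge1$ is negative. Fix this $j$. There is then $\tau>0$
such that $f=(2q\cos\theta-\lambda)\cos j\theta+\tau$ satisfies
$\int f|p|^{-2}d\theta=0$.

The map $\tilde h\mapsto2\re(\bar p\,\tilde h)$ sends real polynomials of degree
at most $m:=j+1$ to cosine polynomials of degree at most $m$. It is injective,
since $\re(\tilde h/p)=0$ on $\T$ forces $\tilde h=0$. Hence it is onto. Choose
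$\tilde h$ with image $f$. The mean value property of $\tilde h/p$ gives
$\tilde h(0)=0$. Thus $\Phi=\varepsilon\tau+O(\varepsilon^2)>0$ for small
$\varepsilon>0$, with $M_0=2q-\varepsilon$ and $M_1=\varepsilon/2$. Finally,
\eqref{eq:Phi} survives a small increase of $\lambda$.

(i) We have $w_{k+1}=w_k-\lambda g_k$, so
\begin{equation}\label{eq:id}
2\lambda\inner{g_k}{x_k-\hat x}+D_{k+1}-D_k=\lambda I_k,\qquad
I_k:=2\inner{g_k}{x_k-w_k}+\lambda\|g_k\|^2 .
\end{equation}
For $k\ge j$, the expression
\[
\mathcal F_k=\|x_k-x_{k-1}\|^2-\|g_k-g_{k-1}\|^2
+2M_1\inner{g_k-g_{k-j}}{x_k-x_{k-j}}+M_0I_k
\]
is a fixed quadratic form in $g_k,\dots,g_{k-2m}$. Use this form to define
$\mathcal F_k$ for all $k\in\mathbb Z$, and put $\omega_k=1$ for $k<0$. By
Parseval's identity,
$\sum_k\mathcal F_k=-\int\Phi\,\|\sum_kg_kz^k\|^2\frac{d\theta}{2\pi}$ for every
square-summable sequence. Apply this to $(\sqrt{\omega_k}\,g_k)$, whose $k$th
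form is $\omega_k(\mathcal F_k+O(\delta_0)\Gamma_k)$. For small $\delta_0$,
\eqref{eq:Phi} gives
\[
\sum_k\omega_k\mathcal F_k\le-\kappa_1\sum_k\omega_k\Gamma_k,
\]
with $\kappa_1>0$ independent of $\delta_0$. For $k\ge j$, Lipschitz continuity
and monotonicity of $B$ give $\mathcal F_k\ge M_0I_k-O(\delta_0)\Gamma_k$. The
finitely many nonzero terms with $k<j$ are $O(\Gamma_0)$, because
$\|g_{k+1}-g_k\|^2=O(\Gamma_k)$ for $k\ge0$. Decreasing $\delta_0$ and using
\eqref{eq:id} proves \eqref{eq:energy}.

(ii) Let $\hat x$ be the zero. For $t\in[0,1]$ put
$B_tx=t(Bx-B\hat x)+\mu(x-\hat x)$, so that $B_1$ is the given operator. Let
$X_k=(x_{k-i}-\hat x)_{i=0}^m$. For small $\delta_0$ the claim holds for $B_0$,
by the observation preceding the lemma.

Suppose it holds for $B_t$. Apply (i) to $tB$, with $g_k=B_tx_k$ for $k\ge-m$
and $\omega_k=1$. Since $\inner{g_k}{x_k-\hat x}\ge\mu\|x_k-\hat x\|^2$, we get
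$\sum_k\|X_k\|^2\le C_1\|X_0\|^2$ with $C_1$ independent of $t$. Restarting at
time $k\le n$ gives $\|X_n\|^2\le C_1\|X_k\|^2$. Hence
$(n+1)\|X_n\|^2\le C_1^2\|X_0\|^2$, and $\|X_n\|\le\frac14\|X_0\|$ for an $n$
independent of $t$. Replacing $t$ by $t'$ changes $X_n$ by at most
$C_2|t-t'|\,\|X_0\|$, with $C_2$ independent of $t,t'$. So
$\|X_n\|\le\frac12\|X_0\|$ for $B_{t'}$ whenever $|t-t'|\le1/(4C_2)$, and the
claim holds for $B_{t'}$. Finitely many such steps reach $t=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:step}]
\emph{Rotations.} This part is a comparison argument in the style of \cite{JN};
the constant also appears in \cite{SA}. The scheme converges for all $b\in K$
if and only if $G$ maps the closed disk, without $1$, into
$\Omega=\{\re w>0\}\cup\{|w|<1\}$. The function $G_0=-1/\chi$ maps the disk
conformally onto $\Omega$. It has the form $\lambda_0z/(1-z)+H_0(z)$, where
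$\lambda_0=4/(3\sqrt3)$ and $H_0$ is in the disk algebra with $H_0(0)=0$.
Schwarz's lemma applied to $G_0^{-1}\circ G$ gives $G\le G_0$ on $(0,1)$, so
$\lambda\le\lambda_0$.

Conversely, $(1-2\varepsilon)(G_0+\varepsilon z)$ has real part at least
$(1-2\varepsilon)\varepsilon/2$ on $0<|\theta|\le\pi/3$, and modulus at most
$1-\varepsilon$ on $|\theta|\ge\pi/3$. Positive margins remain when $H_0$ is
replaced by a Fej\'er mean of high order. This gives a scheme with
$\lambda=(1-2\varepsilon)\lambda_0$ and no root on $\T$ for any
$b\in K\setminus\{0\}$. That set is connected and there is no root in the disk
for small $b>0$, so there is none for any $b$ in it. Hence
$\lambda_{\rm rot}=\lambda_0$.

\emph{Divergence.} Let $\lambda c>1$, and take $(\sigma_r,r)$ from
Lemma~\ref{lem:fast} with $r<1$. Start from $x_0=\dots=x_{-m}=e_{-1}$. All
nonlinear terms of \eqref{eq:T} vanish at this point, so $x_1\in V_1$. Run the
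scheme while constructing $T$ by Lemma~\ref{lem:hide}(i) with $y^k=x_k$. By
induction $x_k\in V_k$ for all $k$. The resulting $T$ is monotone and
$1$-Lipschitz, $T(0)=0$, and $(x_k)$ is a trajectory for $T$.

The functional $\phi(y)=\sum_jr^{-j}y_j$ satisfies
$|\phi(y)|\le r^{-k}(1-r^2)^{-1/2}\|y\|$ on $V_k$, and $\phi(Sy)=r\phi(y)$. It
therefore annihilates every $\hat P_\nu e_{k+2}$. So $\phi(x_k)$ obeys the scalar
recursion \eqref{eq:scheme} with
\[
b=\sigma_r(r)=-c(1-r)+O((1-r)^2).
\]
At $b=0$ the state matrix has the simple eigenvalue $1$, with the constant
vector as eigenvector, and its other eigenvalues vanish. For $r$ near $1$ our
constant initial data thus have a nonzero component along the dominant
eigenvalue $\zeta=1-\lambda b+O(b^2)$. Hence $\|x_k\|\ge C'(r\zeta)^k$ for large
$k$, with $C'>0$. Finally $r\zeta=1+(\lambda c-1)(1-r)+O((1-r)^2)>1$ for $r$
near $1$.

\emph{Convergence.} Take the scheme of Lemma~\ref{lem:energy} and a zero
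$x_\star$ of $B$. Apply both parts of that lemma to $Bx+\mu(x-x_\star)$, with
$\omega_k=1$. This gives $\kappa_0\sum_k\Gamma_k\le D_0+C_0\Gamma_0$. Letting
$\mu\to0$ in each partial sum gives the same bound for $B$. In particular
$Bx_k\to0$ and $w_k-x_k\to0$, so all weak cluster points of $(w_k)$ are zeros of
$B$. By \eqref{eq:id}, $D_{k+1}\le D_k+O(\Gamma_k)$ for every zero $\hat x$, so
$\|w_k-\hat x\|$ converges. Opial's lemma gives weak convergence. Hence
$\lambda_\star>2\varphi^{-5/2}$.
\end{proof}

\section{The residual constant}
For monotone $L$-Lipschitz operators with a zero within distance $R$ of $x_0$,
define
\[
C_N=\frac N{LR}\ \inf_{N\text{-call algorithms}}\ \sup_B\|B(x_{N+1})\| .
\]
The fast extragradient method \cite{LK} and the one-call method SHARP \cite{Li}
give $\limsup C_N\le4$. Bi \cite{Bi} lowered this to $\varphi^{5/2}$ and asked
whether a single-call method with constant memory can do better. The best lower
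bound known to us is $3\sqrt3/2$, proved for Krylov methods by Shugart and
Altschuler \cite{SA} with linear instances. Neither bound is sharp.

\begin{theorem}[residual complexity]\label{thm:res}
With $c$ from Lemma~\ref{lem:fast} and $\lambda$ from Lemma~\ref{lem:energy},
\[
\frac{3\sqrt3}2<2c\le\liminf_{N\to\infty}C_N\le\limsup_{N\to\infty}C_N
\le\frac2\lambda<\varphi^{5/2}.
\]
Every constant larger than $2/\lambda$ is attained for large $N$ by a
single-call method with predetermined coefficients and memory independent of
$N$.
\end{theorem}

\begin{proof}
Put $n=\lceil\sqrt N\rceil$.

\emph{Lower bound.} Use Lemma~\ref{lem:fast} with $r=1$. Let $n_0\ge2$ bound the
degrees in $S$ of $\sigma(S)$, $\hat P_\nu$ and $\hat Q_\nu$. Let $\xi$ equal $1$
on $[-n_0,N+n_0+1]$ and fall linearly to $0$ in $n$ steps on either side. Then
$\|\xi\|^2=N+O(n)$. All our symbols vanish at $1$, so for $1\le k\le N$
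\[
(\hat Q_\nu\xi)_{k-1}=0,\qquad\inner{\xi}{\hat P_\nu e_{k+2}}=0,
\]
and both $\sigma(S)\xi$ and $\sigma(S)^*\xi$ vanish on $[0,N+1]$.

Let $p$ be the part of $-\sigma(S)^*\xi$ on $j<0$, and $q$ the part of
$-\sigma(S)\xi$ on $j>N+1$. Each equals $c/n$ on its ramp and $0$ elsewhere,
except for $O(1)$ entries of size $O(1/n)$. Hence $\|p\|^2$ and $\|q\|^2$ are
$O(1/n)$, while $\inner p\xi$ and $\inner q\xi$ tend to $c/2$. Put
$\hat p=p/\sqrt{\inner p\xi}$ and $\hat q=q/\sqrt{\inner q\xi}$. As in the cyclic
instance of \cite{PR}, we couple the end of the chain to its beginning:
\[
Wy=\inner{\hat p}y\,\hat p+\inner{\hat q}y\,\hat q+2\inner{\hat q}y\,\hat p .
\]
Then $\inner{Wy}y=\inner{\hat p+\hat q}y^2\ge0$, $\|W\|=O(1/n)$ and
$WV_{N+1}\subset V_0$. The choice of $q$ gives $(\sigma(S)+W)\xi\in V_0$. The
choice of $p$ gives $(\sigma(S)+W)^*\xi\perp V_{N+1}$.

Lemma~\ref{lem:hide}(ii), with $x_0=0$, now yields a monotone
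$(1+O(1/n))$-Lipschitz operator $B$ with zero $U\xi$. Since
$U^*x_{N+1}\in V_{N+1}$, and the nonlinear terms are orthogonal to $\xi$,
\[
-\inner{B(x_{N+1})}{U\xi}=\inner{(\sigma(S)+W)\xi}\xi
\ge\inner{\hat p+\hat q}\xi^2=2c-o(1).
\]
Thus $\|B(x_{N+1})\|\ge(2c-o(1))\|\xi\|/N$. Rescaling to the given $L$ and $R$
proves the lower bound.

\emph{Upper bound.} Let $L=1$ and $\varepsilon=n^{-1/3}$. Starting from $x_0$,
apply $n$ times the map $u\mapsto u-\varepsilon(Bu+\varepsilon(u-x_0))$. Its
squared Lipschitz constant is at most
$(1-\varepsilon^2)^2+\varepsilon^2\le1-\varepsilon^2/2$ for large $N$. Its fixed
point $J_{B/\varepsilon}(x_0)$ is within $R$ of both $x_0$ and $x_\star$, and has
residual at most $\varepsilon R$. The result $u_0$ therefore satisfies
$\|u_0-x_\star\|\le(1+o(1))R$ and $\|Bu_0\|=o(R)$.

Next we add a moving centre to the scheme of Lemma~\ref{lem:energy}. This is a
form of the dual anchoring of \cite{YKSR}. Fix $\lambda'\in(0,\lambda)$ and a
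small $\delta\le\min\{\delta_0/3,1\}$. Reset $x_0=u_0$, put $g_k=0$ for $k<0$ and
$\mu_0=(1+\delta)/(\lambda'(N-2n))$, and iterate
\[
\begin{aligned}
g_k&=Bx_k+\mu_k(x_k-u_k),& x_{k+1}&=x_k-\lambda\textstyle\sum_i\beta_ig_{k-i},\\
\mu_{k+1}&=(1+t_k)\mu_k,& u_{k+1}&=(u_k+t_kx_k)/(1+t_k).
\end{aligned}
\]
Here $t_k=\lambda'\mu_k$ for $k<k_0$ and $t_k=0$ for $k\ge k_0$, where $k_0$ is
the first index with $\mu_{k_0}\ge\delta$. For $k<k_0$ we have
$\mu_k^{-1}-\mu_{k+1}^{-1}\ge\lambda'/(1+\delta)$, so $k_0\le N-2n$. The output
$\bar x$ is the mean of $x_{k_0},\dots,x_{k_0+n-1}$. At most $N$ calls are used.

For the analysis, continue the iteration indefinitely. Let $\hat x$ be the zero
of $Bx+\mu_{k_0}(x-u_{k_0})$. By Lemma~\ref{lem:energy}(ii), $(g_k)$ is
square-summable. The update rules give
\[
g_{k+1}-g_k-Bx_{k+1}+Bx_k=\mu_{k+1}(x_{k+1}-x_k).
\]
So \eqref{eq:energy} holds with $\omega_k=(\mu_k/\mu_0)^2$ and
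$\Gamma_0=\|Bu_0\|^2$.

Put $d_k=x_k-\hat x$ and $p_k=u_k-\hat x-B\hat x/\mu_k$. Then $p_k=0$ for
$k\ge k_0$, and $(1+t_k)p_{k+1}=p_k+t_kd_k$. Monotonicity gives
$\inner{g_k}{d_k}\ge\mu_k\inner{d_k-p_k}{d_k}$. Since
$\omega_{k+1}=(1+t_k)^2\omega_k$, these relations imply, for all $k\ge0$,
\begin{equation}\label{eq:tele}
2\lambda'\omega_k\inner{g_k}{d_k}-(\omega_{k+1}-\omega_k)\|d_k\|^2
\ge\omega_k\|p_k\|^2-\omega_{k+1}\|p_{k+1}\|^2 .
\end{equation}
Summation by parts gives
\[
\sum_k\omega_k(D_{k+1}-D_k)\ge-D_0-\sum_k(\omega_{k+1}-\omega_k)D_{k+1}.
\]
By Young's inequality,
$D_{k+1}\le\frac\lambda{\lambda'}\|d_k\|^2+C'\Gamma_k$ with $C'$ independent of
$\delta$. Also $\omega_{k+1}-\omega_k\le3\delta\omega_k$. Take
$3\delta C'\le\kappa_0/2$. Inserting these bounds and $\lambda/\lambda'$ times
\eqref{eq:tele} into \eqref{eq:energy}, we obtain
\[
\|p_0\|^2-D_0+\frac{\kappa_0}2\sum_k\omega_k\|g_k\|^2\le C_0\|Bu_0\|^2=o(R^2).
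\]
Let $X=\|B\hat x\|/\mu_0$. Since $\inner{B\hat x}{\hat x-x_\star}\ge0$,
\[
\|p_0\|^2-D_0=X^2-\frac2{\mu_0}\inner{B\hat x}{u_0-\hat x}\ge X^2-2X\|u_0-x_\star\| .
\]
Consequently $X\le(2+o(1))R$ and $\sum_{k\ge k_0}\|g_k\|^2=O(\mu_0^2R^2)$. For
$k\ge k_0$, strong monotonicity gives $\|x_k-\hat x\|\le\|g_k\|/\delta$. Hence
$\|\bar x-\hat x\|=O(\mu_0R/\sqrt n)$, and
\[
\|B\bar x\|\le(2+o(1))\mu_0R=\Bigl(\frac{2(1+\delta)}{\lambda'}+o(1)\Bigr)\frac RN ,
\]
uniformly in $B$. Take $\lambda'$ close to $\lambda$, and then $\delta$ small.
\end{proof}

\begin{remark}\label{rem:final}
(i) \emph{The gap in Theorem~\ref{thm:main} affects the leading constant.} In
Lemma~\ref{lem:hide}(ii) take $(\sigma_r,r)$, $W=\mu I$ with
$\mu=-\sigma_r(r)$, and the geometric vector $\xi$ with ratio $r$. The operator
is $\mu$-strongly monotone and $(1+\mu)$-Lipschitz. So the optimal nonlinear
factor is at least $1-\frac{\mu}{cL}+O(\mu^2/L^2)$, whereas \eqref{eq:bgt} equals
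$1-\frac4{3\sqrt3}\frac\mu L+O(\mu^2/L^2)$.
(ii) \emph{Planar phase diagrams cannot certify a general scheme.} By
Theorem~\ref{thm:step}, some schemes \eqref{eq:scheme} converge on every scaled
rotation of the class and diverge on a nonlinear member. This happens for every
rotation-stable scheme whose step is close enough to $\lambda_{\rm rot}/L$.
(iii) \emph{What remains open.} Our proofs are perturbative. The gaps they
produce are small, and we have not computed them. We do not know the exact value
of $\lambda_\star$ or the asymptotics of $C_N$. The lower bounds do not cover
randomized algorithms, and the two convergence results are proved only for
$A=0$.
\end{remark}

\end{document}
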